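# Worst-Case Ratio of Bayesian to Maximum Likelihood Generalization Error in Latent Dirichlet Allocation with Positive Word Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed vocabulary and a fixed set of documents, the expected generalization errors of Bayesian inference and of maximum likelihood in latent Dirichlet allocation (LDA) decay as $\lambda/n$ and $\mu/n$. Hayashi and Watanabe bounded $\lambda$ for strictly positive true factor matrices and concluded that Bayesian inference is the more accurate method.

We determine how far this conclusion extends when only the word probabilities of the documents are assumed positive. The prior is smooth and positive. For $H_0\ge3$ true topics and $H\ge H_0$ fitted topics, the supremum of $\lambda/\mu$ over all corpus dimensions and all such truths is $H/(H-H_0+1)$ up to absolute constant factors. Thus maximum likelihood can be better by an arbitrarily large factor, even in an overfitted model. The general construction uses a vocabulary exponential in $H_0$. For $H=H_0$, when the documents far outnumber the vocabulary, the largest limiting ratio is exactly $2(H-1)/3$, and $H^2$ words suffice to reach it.

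## 1 Introduction

### 1.1 Latent Dirichlet Allocation

LDA [4] describes each of $N$ documents as a mixture of $H$ topics, and each topic as a distribution on $M$ words. It has $d=H(M-1)+(H-1)N$ parameters. Different parameters can define the same distribution, so counting them does not give the generalization error. Moreover, Bayesian inference and maximum likelihood can have different errors already at order $1/n$. This paper asks how large the Bayesian error can be relative to the other.

### 1.2 Stochastic Matrix Factorization

A matrix is *stochastic* if its columns are probability vectors. The word probabilities of LDA form a product $AB$ of stochastic matrices of sizes $M\times H$ and $H\times N$. Following the terminology suggested in [10], we call the least possible inner dimension $H_0$ for the true matrix $C$ its *stochastic rank*. It equals the non-negative rank [6].

A strictly positive matrix need not have strictly positive factors of inner dimension $H_0$. Its factorization can be unique and contain many zeros [12, 14, 16], and likelihood maximizers often lie on the boundary of the model [13].

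### 1.3 Bayesian Learning Theory and Maximum Likelihood

The Bayesian coefficient $\lambda$ is a real log canonical threshold (RLCT) [19]. Hayashi and Watanabe [10] showed that LDA and stochastic matrix factorization share it, and bounded it from above. Their Fig. 1 and Theorem 4 order the learning curves as $\lambda\le d/2<\mu$. Hayashi [9] later computed $\lambda$ for full-rank factors, using the formula of Aoyagi and Watanabe [3]. Hayashi, Maeda and Esaki [11] sharpened the related bound for non-negative matrix factorization. These calculations concern true factors in the interior of the parameter set.

For maximum likelihood, Fukumizu [8] showed that redundant rank increases the error in linear networks. In the opposite direction, a normal mean restricted to a half-line has $\lambda=1/2$ and $\mu=1/4$ at the endpoint. To our knowledge, it was not known whether $\lambda/\mu$ is bounded in LDA with positive word probabilities, or how it depends on the number of surplus topics.

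### 1.4 Main Contribution and Structure of Paper

For truths with positive word probabilities and a smooth positive prior, we prove the following.

1. If the true factors are strictly positive, then $\lambda\le\mu$.
2. Without that assumption, the worst ratio $\lambda/\mu$ has order $H/(H-H_0+1)$ for all $H\ge H_0\ge3$.
3. If $H=H_0\ge3$ and $M/N\to0$, the worst limiting ratio is $2(H-1)/3$.

Section 2 states the results and Section 3 lists five lemmas. Section 4 gives the proofs, except for the overfitted construction, which it outlines. Section 5 discusses the results. The appendices contain that construction in full and the remaining proofs.

## 2 Framework and Main Result

### 2.1 Framework of Bayesian and Maximum Likelihood Learning

Let $M,N\ge2$. We observe $n$ independent pairs (word $i$, document $j$) with probabilities $P_{ij}=C_{ij}q_j$, where $q_j$ is the probability of document $j$. The truth is *positive* if all $P_{ij}>0$. We assume throughout that it is positive and that $H\ge H_0$. The generalization error of an estimate $\hat C$ is
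$$G_n=\sum_{i,j}P_{ij}\log\frac{C_{ij}}{\hat C_{ij}}.$$

The Bayesian estimate is the posterior mean of $AB$ under a smooth positive prior density. Watanabe's theorem ([19]; [10, Theorem 3]) gives
$$\mathbb E[G_n]=\lambda/n+o(1/n).$$
The RLCT $\lambda$ is characterized [10, 19] by
$$\operatorname{Vol}\{(A,B):|AB-C|\le\varepsilon\}=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0).\tag{1}$$
Here and below, $|\cdot|$ is the largest absolute entry.

The maximum likelihood estimate is $AB$ at any global maximizer of the likelihood. It can contain zeros, so we mix each column with the uniform distribution, giving the latter weight $1/n$. This makes the expected error finite and does not change the limit law of $nG_n$.

### 2.2 Relationship between Tangent Cones and Learning Theory

Let $\mathcal N_H$ be the set of $M\times N$ matrices of non-negative rank at most $H$. Its tangent cone $\mathcal T_H(P)$ consists of the limits of $t_\nu(Y_\nu-P)$ with $t_\nu>0$, $Y_\nu\in\mathcal N_H$ and $Y_\nu\to P$. We use the Fisher inner product
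$$\langle U,V\rangle=\sum_{i,j}U_{ij}V_{ij}/P_{ij},$$
with norm $\|\cdot\|$ and standard Gaussian vector $g$. For a closed cone $\mathcal T$, put
$$\delta(\mathcal T)=\mathbb E\Big[\Big(\sup_{\Delta\in\mathcal T,\ \|\Delta\|\le1}\langle g,\Delta\rangle\Big)^2\Big].$$
For convex cones this is the statistical dimension [2]. It is monotone under inclusion and additive over orthogonal sums. It equals the dimension for a linear space and $1/2$ for a half-line.

Write $\delta_H(P)=\delta(\mathcal T_H(P))$. The next statement is a form of Chernoff's theorem [5, 7]; Appendix B gives the derivation.

**Proposition 1.** *For maximum likelihood, $\mathbb E[G_n]=\mu/n+o(1/n)$, where $2\mu=\delta_H(P)-N$.*

Multiplying $P$ by a constant does not change $\delta_H(P)$. We may therefore specify a truth by any positive matrix, normalized afterwards.

### 2.3 Main Theorem

The first result confirms the comparison of [10], in its weak form, under the hypothesis of that paper.

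**Theorem 2 (Positive factors).** *If $C$ is a product of strictly positive stochastic matrices of inner dimension at most $H$, then $\lambda\le\mu$.*

**Theorem 3 (Main Theorem).** *Let $3\le H_0\le H$ and $h=H-H_0$.*

*(a) For all $M,N$ and every positive truth of stochastic rank $H_0$,*
$$\frac\lambda\mu\le\frac{H-1}{h+3/2}+\frac{H}{h+1}\min\Big\{1,\frac MN\Big\}\le\frac{2H}{h+1}.$$

*(b) There are $M,N$ and a positive truth, whose rank and stochastic rank are both $H_0$, such that*
$$\frac\lambda\mu\ge\frac{cH}{h+1}.$$
*Here $c>0$ is an absolute constant.*

**Theorem 4 (Exact constant).** *Let $H=H_0\ge3$ and $M=H^2$. There are positive truths of stochastic rank $H$ with $N=RH(H-1)$ equally likely documents, $R=1,2,\dots$, such that*
$$\lambda=\frac d2,\qquad\lim_{R\to\infty}\frac\mu N=\frac34,\qquad\lim_{R\to\infty}\frac\lambda\mu=\frac{2(H-1)}3.$$
*No sequence of positive truths of stochastic rank $H$ with $M/N\to0$ has a larger limiting ratio.*

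## 3 Preparations

We write $a_k$ for the columns of $A$ and $b_{kj}$ for the entries of $B$. The symbols $e_k$, $\mathbf 1$ and $J$ denote a unit vector, the all-ones vector and the all-ones matrix. The lemmas are proved in Appendix B.

**Lemma 5.** $(\operatorname{rank}C-1)N\le2\lambda\le d$.

**Lemma 6.** *If $P\in\mathcal N_H$ is positive and has rank at least 3, then $\delta_H(P)\ge5N/2$.*

A nearly diagonal submatrix lets us match fitted topics with true ones.

**Lemma 7.** *Let $Y=AB$ be a non-negative factorization of inner dimension $H$, with $|Y|\le4$. Suppose that rows $i_1,\dots,i_r$ and columns $j_1,\dots,j_r$ satisfy $Y(i_k,j_k)\ge1/2$, and $Y(i_l,j_k)\le\sigma<1/(2H)$ for $l\ne k$. After permuting and rescaling the topics, column $j_k$ of $Y$ differs entrywise by at most $8H^2\sigma$ from $a_k+\phi_k$, where $\phi_k$ is a non-negative combination of $a_{r+1},\dots,a_H$.*

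Six documents on the sides of a triangle hold it in place. Let $B_*$ be the $3\times6$ matrix with columns $(2e_k+e_l)/3$, $k\ne l$.

**Lemma 8.** *There are absolute constants $\gamma_0,K>0$ with the following property. Let $A'$ and $B'$ be non-negative, of sizes $3\times3$ and $3\times6$, with $|A'-(J-I)|\le\gamma_0$. Then each entry of $B'$ at a zero position of $B_*$ is at most $K|A'B'-(J-I)B_*|$.*

Lastly, a small space of functions carries information about few independent variables.

**Lemma 9.** *Let $w_1,\dots,w_m\in\{0,1,2,3\}$ be independent, with $\Pr(w_t=\kappa)=p>0$ for $\kappa=1,2,3$. Let $\mathcal F$ be a linear space of functions of $w$ that contains the constants and has dimension at most $D$.*

*(i) For $0<\gamma\le1$, at most $D\gamma^{-4}$ indices $t$ admit $f\in\mathcal F$ and $\kappa\in\{1,2,3\}$ with*
$$|\Pr(f>0,\ w_t=\kappa)-p\Pr(f>0)|\ge\gamma.$$

*(ii) Call $t$ balanced if there are probability measures $\pi_\kappa\le6\Pr(\cdot\mid w_t=\kappa)$, $\kappa=1,2,3$, such that $\pi_1(f)=\pi_2(f)=\pi_3(f)$ for all $f\in\mathcal F$. At most $D(6/p)^4$ indices are unbalanced.*

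## 4 Proof of the Main Theorem

We begin with Theorem 2, which is needed for the upper bound.

**Proof of Theorem 2.** Splitting a topic into copies gives a strictly positive factorization $P=AB$ of inner dimension $H$. Among these, choose one that maximizes $b=\operatorname{rank}B$, and put $a=\operatorname{rank}A$. The image of $(U,V)\mapsto UB+AV$ has dimension $\varrho=aN+(M-a)b$ and lies in $\mathcal T_H(P)$. Hence $2\mu\ge\varrho-N$.

We claim that the factorizations of $P$ near $(A,B)$ contain a manifold of codimension $\varrho$. If $b=N$, the implicit function theorem gives this.

If $b<N$, then $\ker A\subset\operatorname{im}B$. Otherwise we could raise $b$ by adding a small multiple of $xy^{\mathsf T}$ to $B$, with $x\in\ker A\setminus\operatorname{im}B$ and $y$ outside the row space of $B$. Thus $a-\operatorname{rank}P=H-b$. Now choose successively:

- an $a$-dimensional space containing $\operatorname{im}P$, with $(H-b)(M-a)$ free parameters;
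- a matrix $A'$ with this image, with $aH$ free parameters;
- a solution of $A'B'=P$, with $(H-a)N$ free parameters.

The total is $H(M+N)-\varrho$, which proves the claim.

Normalizing the topics removes $H$ parameters. The stochastic factorizations of $C$ therefore contain a manifold of dimension $d-(\varrho-N)$. Its $\varepsilon$-neighborhood and (1) give $2\lambda\le\varrho-N\le2\mu$. ∎

**Proof of Theorem 3(a).** If $H\ge M$, then $P=(I+tJ)\cdot(I+tJ)^{-1}P$ has positive factors for small $t>0$. The case $H\ge N$ is symmetric. In both cases Theorem 2 gives $\lambda/\mu\le1\le(H-1)/(h+3/2)$.

Suppose $H<\min\{M,N\}$. Rank and non-negative rank agree up to rank two [6], so $\operatorname{rank}P\ge3$. Select $h$ rows so that the remaining rows still have rank at least 3. One surplus topic per selected row allows these rows to vary freely. Lemma 6, applied to the remaining rows with $H_0$ topics, gives $\delta_H(P)\ge hN+5N/2$.

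Alternatively, let $h$ columns vary freely, and rescale the rows and columns of the rest. This gives a manifold in $\mathcal N_H$ through $P$ of dimension $hM+M+(N-h)-1$. By Proposition 1,
$$2\mu\ge\max\{(h+3/2)N,\ (h+1)(M-1)\}.$$
Combining this with $2\lambda\le(H-1)N+H(M-1)$ proves (a). ∎

Next we prove that the first term in (a) is exact when $h=0$.

**Proof of Theorem 4.** Implied constants in this proof depend only on $H$.

*Step 1: the truth.* Let $0<\xi\le\theta\le1/4$. The matrix $A^0$ has rows $i_k$ and $w_{kl}$, for $k\ne l$ in $\{1,\dots,H\}$:
$$A^0(i_k,s)=1_{\{s=k\}}+\theta,\qquad A^0(w_{kl},s)=\begin{cases}0&s=k,\\ \xi^2&s=l,\\ 1&\text{otherwise.}\end{cases}$$
The matrix $B^0$ consists of $R$ copies of the family of columns $e_k+\xi e_l$, indexed by $(k,l)$ with $k\ne l$. Put $P=A^0B^0$.

In column $(k,l)$, the entry in row $w_{kl}$ is $\xi^3$; call this cell *special*. The entry in row $w_{lk}$ is $\xi^2$, and all others lie in $[\xi,2]$. The column sums are equal by symmetry, and $P$ has rank $H$ for small $\theta$.

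*Step 2: rigidity.* Let $Y=AB$ be a non-negative factorization with $|Y-P|\le\theta$. Apply Lemma 7 with $r=H$, taking for $j_k$ any column $(k,l)$. After permutation and scaling, $U=A-A^0$ is $O(\theta)$ and $U(i_k,k)=0$. The rows $i_k$ then show that $V=B-B^0$ is $O(\theta)$. On each copy, $(U,V)$ lies in the closed cone defined by
$$U(i_k,k)=0,\qquad U(w_{kl},k)\ge0,\qquad V(s,(k,l))\ge0\quad(s\ne k,l).\tag{2}$$

Consider the equation $UB^0+A^0V=0$ on this cone at $\theta=\xi=0$. A special cell reads
$$U(w_{kl},k)+\sum_{s\ne k,l}V(s,(k,l))=0,$$
so all these terms vanish. Row $i_s$ gives $U(i_s,k)=-V(s,(k,l))$. For $s\ne k$ we can choose $l\notin\{k,s\}$, because $H\ge3$. Hence all $U(i_s,k)$ vanish, then $V=0$, and then $U=0$.

By compactness, $|UB^0+A^0V|$ is at least a positive multiple of $|U|+|V|$ on the cone (2). Restoring $\theta$, $\xi$ and the term $UV$ changes this multiple by $O(\theta)$. Fix $\theta$ small in terms of $H$. On each copy we then have, uniformly in $\xi$,
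$$|U|+|V|=O(|Y-P|).\tag{3}$$

The set in (1) therefore lies within $O(\varepsilon)$ of finitely many points, so $\lambda=d/2$. Also, every $\Delta\in\mathcal T_H(P)$ has the form $UB^0+A^0V$ with $(U,V)$ satisfying (2). If $\varepsilon$ is the Fisher norm of $\Delta$ on a given copy, then $|U|+|V|=O(\varepsilon)$ there.

*Step 3: the cone is narrow.* On that copy put
$$u_{kl}=U(w_{kl},k)\ge0,\qquad v_{kl}=U(w_{kl},l),\qquad\Lambda_{kl}=\sum_{s\ne k,l}V(s,(k,l))\ge0.$$
Then
$$\begin{aligned}\Delta(w_{kl},(k,l))&=u_{kl}+\Lambda_{kl}+\xi v_{kl}+O(\xi^2\varepsilon),\\ \Delta(w_{kl},(l,k))&=\xi u_{kl}+\Lambda_{lk}+v_{kl}+O(\xi^2\varepsilon).\end{aligned}$$
The left sides have absolute values at most $\xi^{3/2}\varepsilon$ and $\xi\varepsilon$, respectively. For $S=\max(u_{kl}+\Lambda_{kl})$ and $X=\max|v_{kl}|$ we obtain
$$S\le\xi X+O(\xi^{3/2}\varepsilon),\qquad X\le2S+O(\xi\varepsilon).$$
Thus $X=O(\xi\varepsilon)$ and $S=O(\xi^{3/2}\varepsilon)$.

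The negative part of a special entry of $\Delta$ is therefore $O(\xi^2\varepsilon)$, which has Fisher norm $O(\sqrt\xi\,\varepsilon)$. Off its special cell, column $(k,l)$ of $\Delta$ is the sum of $U(e_k+\xi e_l)$, an element of $\operatorname{span}(a_k^0,a_l^0)$, and a remainder with entries $O(S)$. The entries of $P$ there are at least $\xi^2$, so this remainder also has Fisher norm $O(\sqrt\xi\,\varepsilon)$.

The matrix $U$ is common to all copies. Hence $\Delta$ lies within $O(\sqrt\xi)\|\Delta\|$ of a fixed cone: the orthogonal sum of the orthant on the $N$ special cells and a linear space of dimension at most $2N+MH$. Since $\mathbb E\|g\|^2=MN$,
$$\delta_H(P)^{1/2}\le(1+O(\sqrt\xi))(5N/2+MH)^{1/2}+O(\sqrt\xi)(MN)^{1/2}.$$
Take $\xi=\theta/R$. Together with Lemma 6, this gives $\delta_H(P)/N\to5/2$, so $\mu/N\to3/4$. The last assertion of the theorem follows from Theorem 3(a). ∎

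Surplus topics destroy the uniqueness expressed by (3), so part (b) needs another argument. Appendix A gives it in full.

**Sketch of Proof of Theorem 3(b).** We group the true topics into triangles and put the documents on their sides. A word forbids at most one topic in each triangle, independently across triangles.

For most triangles, Lemma 9 gives three averages of words on which each surplus topic takes a single value. Lemma 8 then bounds the total weight that documents of the triangle place on foreign topics, apart from a few exceptions. Such a document contributes $O(h+1)$ to $\mu$. Only $O(h+1)$ triangles escape entirely, and their documents contribute $O(H)$ each. The outcome is $\mu=O((h+1)N)$, while $2\lambda\ge(H_0-1)N$.

## 5 Discussion

### 5.1 Tightness of the Bounds

Theorem 3 determines the order of the worst ratio for every $H\ge H_0\ge3$. In particular, that ratio is unbounded along any sequence with $H/H_0\to1$ and $H_0\to\infty$, even if the number of surplus topics diverges. We have not determined the best constant for $h>0$, or for $h=0$ with $M/N$ unrestricted.

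The examples with $\lambda>\mu$ have no strictly positive factorization with $H$ topics, so they do not contradict the Main Theorem of [10]. They show that its hypothesis cannot be weakened to positivity of $C$: in Theorem 4, $\lambda$ exceeds the bound of [10] by $H-1$.

The inequality $\mu>d/2$ stated in [10] can fail even for positive factors. If $H\ge\min\{M,N\}$, then $2\mu=(M-1)N\le d$.

### 5.2 Robustness of the Result for Other Priors

Give the topic proportions independent symmetric Dirichlet priors with parameter $\alpha$, and measure the set in (1) by the prior. The proof of Lemma 5 then gives $2\lambda\ge\min\{\alpha,1\}(\operatorname{rank}C-1)N$. Consequently Theorem 3(b) holds for this RLCT with $c\min\{\alpha,1\}$ in place of $c$. No fixed $\alpha>0$ keeps the ratio bounded.

### 5.3 Application to Positive Factors at Finite Sample Size

Fix the prior, the maximum likelihood rule and $n$. Both expected errors are then continuous functions of the truth. Each of our examples is a limit of rank-$H_0$ truths with strictly positive factors.

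Hence, for every sufficiently large $n$, some truth with strictly positive factors has a ratio of expected errors at least half the value $\lambda/\mu$ of the example. The advantage of Bayesian inference in Theorem 2 is therefore not uniform over the truths it covers.

### 5.4 Novelty of Proof

Step 2 of Theorem 4 and Lemma 8 verify infinitesimal rigidity in the sense of Krone and Kubjas [12]. Configurations of six points on a triangle appear in [14]. Meinshausen [15] and Slawski and Hein [18] observed that a sign constraint can act as an $\ell_1$ constraint in regression. Counting sign patterns to obstruct low dimension is also classical [1].

The new ingredient is a quantitative rigidity estimate that survives the addition of arbitrary topics. It controls the tangent cone without describing the set of factorizations.

## 6 Conclusion

For LDA with positive word probabilities, a smooth positive prior and $H\ge H_0\ge3$, the worst ratio of the Bayesian to the maximum likelihood coefficient has order $H/(H-H_0+1)$. It remains open whether a vocabulary polynomial in $H$ attains this order for all $H>H_0$.

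## Appendix A. Proof of Main Theorem (b)

If $h\ge H_0$, take a positive invertible $H_0\times H_0$ matrix. Then $2\mu=(H_0-1)H_0\le2\lambda$ by Lemma 5, and $H/(h+1)\le2$. This proves (b) in that case.

Assume from now on that $h<H_0$. Put
$$m=\lfloor H_0/3\rfloor,\qquad r=3m,\qquad D=h+3.$$
The letter $K$ denotes absolute constants, which may change from line to line. The construction has a small parameter $\theta$ and a large integer parameter $R$. The symbol $o(1)$ refers to $\theta\to0$ with $H_0,H$ fixed, uniformly in $R$ and in the factorization considered.

**Step 1: the truth.** Label the first $r$ true topics by $(t,\kappa)$, where $t\le m$ is the *block* and $\kappa\in\{1,2,3\}$. Let $L\ge2$ be the least integer with $4^L\ge\log(2r)$. For each *level* $\ell=2,\dots,L$ put
$$p_\ell=16^{-\ell},\qquad\eta_\ell=64^{-\ell},$$
and let $\Pr_\ell$ be the law in Lemma 9 with $p=p_\ell$.

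The *ordinary words* are the pairs $(\ell,w)$ with $w\in\{0,1,2,3\}^m$. They have weights $\nu_{(\ell,w)}=\Pr_\ell(w)$, and
$$A^0((\ell,w),(t,\kappa))=\begin{cases}1&w_t=0,\\0&w_t=\kappa,\\ \eta_\ell&\text{otherwise.}\end{cases}$$
True topics with index above $r$ equal 1 on ordinary words. There are also *marker words* $i_1,\dots,i_{H_0}$, with weight $\theta$ and $A^0(i_k,l)=1_{\{k=l\}}+\theta$. The vocabulary size $M$ depends only on $H_0$.

For each block, $B^0$ has $R$ copies of the six columns of $B_*$, supported on the three topics of that block. We call these the *ordinary documents*, and each copy a *sextet*. There are also *marker documents* $j_k$ with columns $(1-\theta)e_k+\theta\mathbf 1/H_0$. Thus $N=6mR+H_0$.

Put $Y^0=A^0B^0$ and $P=\operatorname{diag}(\nu)Y^0$. This matrix is positive. The marker submatrix of $Y^0$ is $I+o(1)$, so the rank and stochastic rank are $H_0$. By Lemma 5, Proposition 1 and $H<2H_0$, it suffices to prove
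$$\delta_H(P)\le KDN.\tag{4}$$

Row scaling preserves $\mathcal N_H$. We may therefore work at $Y^0$, using in column $j$ the norm
$$\|x\|_j^2=\sum_i\nu_ix_i^2/Y^0_{ij}.$$
For a document $j$ of block $t$, the entry of $Y^0$ at $(\ell,w)$ is 1 if $w_t=0$ and lies in $[\eta_\ell/3,\eta_\ell]$ otherwise. At marker words it is at least $\theta$.

Let $u$ be the indicator of the ordinary words, and put $v_k=a_k^0-u$. For $k\le r$ outside block $t$, independence of the coordinates of $w$ gives
$$\|v_k\|_j^2\le\sum_{\ell\ge2}\Big(3p_\ell+\frac{27p_\ell^2}{\eta_\ell}\Big)+1+o(1)\le4.\tag{5}$$

**Step 2: the fitted topics.** Let $Y=AB$ be any non-negative factorization of inner dimension $H$ with $|Y-Y^0|\le\theta$. Put $\Delta=Y-Y^0$. Lemma 7, applied to the first $r$ markers, gives
$$a_k=a_k^0-\phi_k+\omega_k,\qquad|\omega_k|=o(1)\qquad(k\le r).\tag{6}$$
Here $\phi_k$ is a non-negative combination of the *spare* topics $a_{r+1},\dots,a_H$, of which there are at most $D-1$. For small $\theta$ we also have $\|\omega_k\|_j\le M^{-1/2}$ for every ordinary document $j$.

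**Step 3: exceptional topics and blocks.** Fix a level $\ell$, write $p=p_\ell$ and $\eta=\eta_\ell$, and regard vectors as functions of $w$ on this level. Call a topic $k\le r$ *absorbed at level $\ell$* if
$$\Pr\nolimits_\ell(\phi_k>1/10)\ge p^2.$$

For $k=(t,\kappa)$, equation (6) and $a_k\ge0$ show that $\phi_k=o(1)$ on $\{w_t=\kappa\}$. If $k$ is absorbed, the function $\phi_k-1/10$ therefore satisfies the inequality of Lemma 9(i) with $\gamma=p^3$. It belongs to the span of the spare topics and the constants. Hence at most $3Dp^{-12}$ topics are absorbed.

Next apply Lemma 9(ii) to the span of the constants, the spare topics and the absorbed topics $a_k$. Its dimension is at most $4Dp^{-12}$. This defines the blocks *balanced at level $\ell$*, and we obtain
$$\#\{\text{topics absorbed at }\ell\}\le DK^\ell,\qquad\#\{\text{blocks unbalanced at }\ell\}\le DK^\ell.\tag{7}$$

**Step 4: the weight of foreign topics.** For an ordinary document $j$ of block $t$, let $\varepsilon_j$ be the Fisher norm of $\Delta$ on its sextet. Then $\sum_j\varepsilon_j^2\le6\|\Delta\|^2$. Let $\Lambda_{j,\ell}$ be the sum of $b_{kj}$ over the topics $k\le r$ that lie outside block $t$ and are not absorbed at level $\ell$. We claim that
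$$\Lambda_{j,\ell}\le K2^{-\ell}\varepsilon_j\quad\text{if $t$ is balanced at level $\ell$.}\tag{8}$$

Take balancing measures $\pi_1,\pi_2,\pi_3$, and write $\bar x=(\pi_\kappa(x))_\kappa\in\mathbb R^3$. For spare and absorbed topics, $\bar a_k$ is a non-negative multiple of $\mathbf 1$.

For $k=(t,\kappa)$, the vector $\bar\phi_k$ is a multiple of $\mathbf 1$ whose $\kappa$-th entry is $o(1)$. Thus (6) gives
$$A':=\eta^{-1}(\bar a_{(t,1)},\bar a_{(t,2)},\bar a_{(t,3)})=J-I+o(1).$$

Now let $k$ be a non-absorbed topic of a block $t'\ne t$. On this level $a_k\le1+o(1)$. Moreover $a_k\ge9/10-o(1)$ outside the event $\{w_{t'}\ne0\}\cup\{\phi_k>1/10\}$. The $\pi_\kappa$-measure of that event is at most $6(3p+p^2/p)\le24/256$. Hence $\bar a_k\in[0.8,1.1]^3$.

Since $(J-I)^{-1}=J/2-I$, for small $\theta$ we have $A'^{-1}\bar a_k\ge\mathbf 1/5$ and $A'^{-1}\mathbf 1\ge0$ entrywise. Consequently
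$$\eta^{-1}\bar Y_j=A'\beta_j\quad\text{with}\quad\beta_j\ge\frac{\Lambda_{j,\ell}}{5\eta}\mathbf 1.$$
The vectors $\eta^{-1}\bar Y^0_j$ of a sextet form the matrix $(J-I)B_*$, and each column of $B_*$ has a zero. Lemma 8 therefore gives $\Lambda_{j,\ell}\le K\max_{j'}|\bar\Delta_{j'}|$, where $j'$ runs over the sextet. Finally,
$$\pi_\kappa(\Delta_{j'})^2\le\pi_\kappa(\Delta_{j'}^2)\le\frac{6\eta}{p}\|\Delta_{j'}\|_{j'}^2=6\cdot4^{-\ell}\|\Delta_{j'}\|_{j'}^2.$$
This proves (8).

**Step 5: decomposition of $\Delta$.** Divide the blocks into three classes:

- class I: unbalanced at level 2;
- class II: balanced at level 2, but unbalanced at some other level;
- class III: balanced at every level.

By (7), class I has at most $KD$ blocks and class II has at most $DK^L$.

For a block $t$ of class I, let $E_t$ be the span of all fitted topics and the three true topics of $t$. Then $\dim E_t\le H+3$. Put $y_j=0$ for its documents.

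For any other block, let $E_t$ be the span of $u$, the three true and three fitted topics of $t$, the spare topics, and the topics absorbed at level 2. Then $\dim E_t\le KD$. Let $S$ be the set of remaining fitted topics, and put
$$y_j=\sum_{k\in S}b_{kj}(v_k+\omega_k).$$

In every case $x_j=\Delta_j-y_j$ lies in $E_t$, by (6). Equations (5) and (8) give $\|y_j\|_j\le K\varepsilon_j$. Since $H+3\le Km$,
$$\sum_j\|x_j\|_j^2\le K\|\Delta\|^2,\qquad\sum_t\dim E_t\le KDm.\tag{9}$$

Partition $S$ into sets $S_2,\dots,S_L$ as follows. In class II take $S_2=S$. In class III, for $\ell<L$, let $S_\ell$ consist of the topics first absorbed at level $\ell+1$, and let $S_L$ consist of those never absorbed. With empty maxima equal to zero, define
$$W_j=\sum_{\ell=2}^L2^{-\ell}\max_{k\in S_\ell}|\langle g_j,v_k\rangle_j|+M^{-1/2}\|g_j\|_j.$$
In class I put $W_j=0$. Then (8) gives
$$\langle g_j,y_j\rangle_j\le K\varepsilon_jW_j.\tag{10}$$

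The maximum absolute value of $s\ge1$ centered Gaussian variables with variances at most 4 has second moment at most $K\log(2s)$. For a fixed partition, this gives $\mathbb EW_j^2\le K\log(2r)$ in class II. In class III, (7) gives
$$(\mathbb EW_j^2)^{1/2}\le K\sum_{\ell<L}2^{-\ell}\sqrt{\log D+\ell}+K2^{-L}\sqrt{\log(2r)}+1\le K\sqrt D.$$
Because $4^L\le16\log(2r)$, the number $K^L\log(2r)$ is bounded by a constant times a fixed power of $\log(2r)$, and hence by an absolute multiple of $m$. Summing over ordinary documents, we obtain
$$\sum_j\mathbb EW_j^2\le KDmR.\tag{11}$$

**Step 6: uniformity in the factorization.** Fix $\theta$ small enough for the preceding steps. There are $6m$ types of ordinary document, each with $R$ independent Gaussian vectors $g_j$. Let $\Omega_R$ be the event that, for every type,

- the empirical second-moment operator of the $g_j$ is at most twice the identity;
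- for every possible choice of $S_2,\dots,S_L$, the empirical mean of $W_j^2$ is at most twice its expectation.

The number of conditions does not depend on $R$, so $\Pr(\Omega_R)\to1$ by the law of large numbers.

On $\Omega_R$, the squared projections of the $g_j$ of one type onto any space $E$ sum to at most $2R\dim E$. The Cauchy–Schwarz inequality and (9)–(11) now give
$$\sum_{j\text{ ordinary}}\langle g_j,\Delta_j\rangle_j\le K\sqrt{DmR}\,\|\Delta\|,$$
simultaneously for all factorizations in Step 2. This inequality is homogeneous in $\Delta$, so it passes to the tangent cone.

The part of $g$ on the marker documents has expected squared norm $MH_0$. Off $\Omega_R$ we use $\langle g,\Delta\rangle\le\|g\|\|\Delta\|$. Therefore
$$\delta_H(P)\le KDmR+2MH_0+(\mathbb E\|g\|^4)^{1/2}\Pr(\Omega_R^c)^{1/2}.$$
Since $(\mathbb E\|g\|^4)^{1/2}\le MN+1$, the last two terms divided by $N$ tend to zero as $R\to\infty$. This proves (4) for large $R$. ∎

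## Appendix B. Proof of Lemmas and Proposition 1

**Proof of Proposition 1.** Let $\mathcal S$ be the set of matrices in $\mathcal N_H$ with column sums $q_j$, and let $\mathcal T^0$ be its tangent cone at $P$. Column scaling preserves $\mathcal N_H$. Hence $\mathcal T_H(P)$ is the orthogonal sum of $\mathcal T^0$ and the $N$-dimensional space $\{P\operatorname{diag}(x)\}$.

Let $\hat P$ be the empirical distribution. Before smoothing, the estimate corresponds to a minimizer $\hat Y$ of $\mathrm{KL}(\hat P\|Y)$ over $\mathcal S$. We have $\mathrm{KL}(\hat P\|\hat Y)\le\mathrm{KL}(\hat P\|P)\le\|\hat P-P\|^2$, so Pinsker's inequality gives $\|\hat Y-P\|=O(\|\hat P-P\|)$.

By the central limit theorem and Skorokhod's representation, we may assume $\sqrt n(\hat P-P)\to g'$ almost surely. Here $g'$ is the projection of $g$ onto the matrices with total sum zero. Uniformly for bounded $\Delta$ in that space,
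$$2n\,\mathrm{KL}(\hat P\|P+\Delta/\sqrt n)\to\|g'-\Delta\|^2.$$

Semialgebraic sets are Chernoff regular [7]. In particular, each element of $\mathcal T^0$ is a limit of $\sqrt n(Y_n-P)$ with $Y_n\in\mathcal S$. Every limit point of $\sqrt n(\hat Y-P)$ is therefore a point of $\mathcal T^0$ nearest to $g'$. All such points have norm $\sup\{\langle g,\Delta\rangle:\Delta\in\mathcal T^0,\ \|\Delta\|\le1\}$, and $2nG_n$ converges to its square.

Outside an event of exponentially small probability, $nG_n=O(1+n\|\hat P-P\|^2)$, which is bounded in $L^2$. On that event, smoothing ensures $G_n\le\log(Mn)$. Hence the expectations converge to $\delta(\mathcal T^0)=\delta_H(P)-N$. ∎

**Proof of Lemma 5.** The parameter set is a $d$-dimensional polytope. A ball around one true parameter gives $2\lambda\le d$.

Let $r=\operatorname{rank}C\ge2$; the case $r=1$ is trivial. If $|AB-C|\le\varepsilon$ with $\varepsilon$ small, the $r$-th singular value of $A$ is bounded below. Fix such an $A$ and a document $j$, and consider the region where a given coordinate $b_{k_0j}$ is at least $1/H$. Use the other $b_{kj}$ as coordinates.

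The matrix with columns $a_k-a_{k_0}$ is a rank-one perturbation of $A$, so it has an $(r-1)$-minor bounded away from zero. Given the remaining coordinates, the corresponding $r-1$ coordinates are confined to intervals of length $O(\varepsilon)$. The admissible set for document $j$ thus has volume $O(\varepsilon^{r-1})$. Its Dirichlet probability is $O(\varepsilon^{\min\{\alpha,1\}(r-1)})$. Multiply over $j$ and integrate over $A$. ∎

**Proof of Lemma 6.** Write $P=AB$ and discard zero columns of $A$. If $a_k$ is parallel to a column of $P$, it is strictly positive. Replace it by $a_k-ta_l$, where $a_l$ is not parallel to $a_k$. For a suitable small $t>0$, the new vector is positive and parallel to no column of $P$. The cone generated by the topics only grows. We may therefore assume that no topic is parallel to a column of $P$.

Each column of $P$ now has positive weights on two independent topics, and these weights can vary in both directions. Since $\operatorname{rank}A\ge3$, a third independent topic can be added with non-negative weight. The tangent cone thus contains, independently in each column, the orthogonal sum of a plane and a half-line. Each column contributes $5/2$. ∎

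**Proof of Lemma 7.** For each $l\le r$, choose a topic $s(l)$ that contributes at least $1/(2H)$ to $Y(i_l,j_l)$. Comparing with $Y(i_l,j_k)$ gives
$$B(s(l),j_k)\le2H\sigma\,B(s(l),j_l)\qquad(k\ne l).$$
Since $2H\sigma<1$, the topics $s(l)$ are distinct. Relabel $s(l)$ as $l$ and scale so that $B(l,j_l)=1$. Then $|a_l|\le4$. The topics $l\le r$ with $l\ne k$ contribute at most $8H^2\sigma$ to each entry of column $j_k$. ∎

**Proof of Lemma 8.** Rescale the three topics by factors close to 1 so that $A'=(J-I)(I+X)$, where $X$ is small and has zero diagonal. The diagonal of $A'$ is non-negative, so the sum of the entries of $X$ is non-negative. Put $\varepsilon=|A'B'-(J-I)B_*|$. Then
$$B'=B_*-XB_*+O(|X|^2+\varepsilon).$$

At the six zero positions of $B_*$, the entries of $-XB_*$ are $-(2X_{sk}+X_{sl})/3$ with $\{k,l,s\}=\{1,2,3\}$. Each is at least $-O(|X|^2+\varepsilon)$, and their sum is $-\sum_{s,k}X_{sk}\le0$. Thus all six are $O(|X|^2+\varepsilon)$.

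These six numbers determine $X$ by an invertible linear map. Hence $|X|=O(|X|^2+\varepsilon)$, and $|X|=O(\varepsilon)$ if $\gamma_0$ is small. Substituting in the expansion of $B'$ proves the lemma. ∎

**Proof of Lemma 9.** (i) Let $T$ be the set of such indices, with witnesses $f_t$. We may assume $x=\#T/D\ge1$. Put $Z=(1_{\{f_t>0\}})_{t\in T}$.

The vector $(f_t(w))_{t\in T}$ lies in a fixed space of dimension at most $D$. Any $D+1$ of its coordinates satisfy a linear relation, which excludes one positivity pattern. Sauer's lemma [17] states that a family of subsets of $T$ shattering no $(D+1)$-set has at most $\sum_{s\le D}\binom{\#T}{s}\le(ex)^D$ members. Thus $Z$ has entropy at most $D\log(ex)$.

Pinsker's inequality bounds the mutual information from below: $I(w_t;Z)\ge2\gamma^2$. Independence of the $w_t$ then gives
$$2\gamma^2Dx\le\sum_{t\in T}I(w_t;Z)\le I(w;Z)\le D\log(ex)\le2D\sqrt x.$$
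Hence $x\le\gamma^{-4}$.

(ii) Let $\Psi$ be the vector of a basis of $\mathcal F$. Let $Q_\kappa$ be the compact convex set of values $\pi(\Psi)$ over probability measures $\pi\le6\Pr(\cdot\mid w_t=\kappa)$. If $t$ is unbalanced, then $Q_1\times Q_2\times Q_3$ misses the diagonal subspace.

Strict separation gives $f_1,f_2,f_3\in\mathcal F$ with sum zero such that $\sum_\kappa\min_\pi\pi(f_\kappa)>0$, where each minimum is over the measures defining $Q_\kappa$. After adding constants with sum zero, each minimum is positive.

It follows that $\Pr(f_\kappa\le0\mid w_t=\kappa)<1/6$. Otherwise, conditioning on $\{f_\kappa\le0,\ w_t=\kappa\}$ would give an admissible measure with $\pi(f_\kappa)\le0$. On the other hand, the $f_\kappa$ sum to zero, so $\Pr(f_\kappa\le0)\ge1/3$ for some $\kappa$. Part (i) applies with $\gamma=p/6$. ∎

## References

1. N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *Proc. FOCS* (1985).
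2. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3 (2014).
3. M. Aoyagi, S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18 (2005).
4. D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3 (2003).
5. H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25 (1954).
6. J. Cohen, U. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* 190 (1993).
7. M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.* 37 (2009).
8. K. Fukumizu. Generalization error of linear neural networks in unidentifiable cases. *Proc. Algorithmic Learning Theory* (1999).
9. N. Hayashi. The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. *Neural Networks* 137 (2021). arXiv:2008.01304.
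10. N. Hayashi, S. Watanabe. Asymptotic Bayesian generalization error in latent Dirichlet allocation and stochastic matrix factorization. *SN Computer Science* 1 (2020). arXiv:1709.04212.
11. N. Hayashi, Y. Maeda, Y. Esaki. Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043 (2026).
12. R. Krone, K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* 42 (2021). arXiv:1902.02868.
13. K. Kubjas, E. Robeva, B. Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. *Ann. Statist.* 43 (2015).
14. H. Laurberg, M. Christensen, M. Plumbley, L. Hansen, S. Jensen. Theorems on positive data: on the uniqueness of NMF. *Comput. Intell. Neurosci.* (2008).
15. N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Statist.* 7 (2013).
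16. D. Mond, J. Smith, D. van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. Lond. A* 459 (2003).
17. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).
18. M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Statist.* 7 (2013).
19. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press (2009).
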